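# A Short Convergence Analysis of the Inexact Infeasible Interior Point Method for Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al-Jeiroudi and Gondzio proved linear convergence and an $O(n^2|\log\epsilon|)$ iteration bound for the inexact infeasible path-following (IIPF) algorithm. We give a short, self-contained proof under their assumptions: the linear program has a solution, the starting point lies in the wide neighbourhood of the central path, and the error in the Newton system is confined to the complementarity equations and obeys their forcing conditions.

The proof follows one linear function of the iterates and needs no norm estimates for the iterates or the scaled directions. It also gives a better bound for the same algorithm. For fixed parameters, and a starting point which dominates a solution componentwise, $O(n\log(2\mu_0/\epsilon))$ iterations reduce the average complementarity gap from $\mu_0$ to $\epsilon$.

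**Keywords:** Inexact Interior Point Methods, Linear Programming, Infeasible Path-Following, Iteration Complexity.

## 1 Introduction

We consider the pair of linear programs

$$
\begin{array}{llcll}
\min & c^Tx & \qquad & \max & b^Ty\\
\text{s.t.} & Ax=b,\ \ x\ge0; & & \text{s.t.} & A^Ty+s=c,\ \ s\ge0,
\end{array}
$$

with $A\in\mathbb R^{m\times n}$. For $z=(x,y,s)$, let $\xi(z)=(b-Ax,\ c-A^Ty-s)$ be the infeasibility and $\mu=x^Ts/n$ the average complementarity gap. We assume throughout that the pair has a solution, and we fix one, $z^*$. Thus

$$
\xi(z^*)=0,\qquad (x^*)^Ts^*=0,\qquad (x^*,s^*)\ge0. \tag{1}
$$

From a point with $(x,s)>0$, the IIPF algorithm moves along an inexact Newton direction:

$$
\begin{bmatrix}A&0&0\\0&A^T&I\\S&0&X\end{bmatrix}
\begin{bmatrix}\Delta x\\ \Delta y\\ \Delta s\end{bmatrix}
=\begin{bmatrix}b-Ax\\ c-A^Ty-s\\ \sigma\mu e-XSe+r\end{bmatrix},
\qquad \|r\|_\infty\le\eta\mu. \tag{2}
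$$

Here $X=\mathrm{diag}(x)$, $S=\mathrm{diag}(s)$, $e=(1,\dots,1)^T$, $\sigma$ is the centring parameter and $\eta$ is the forcing term.

The exact method, with $r=0$, was shown to converge by Kojima, Megiddo and Mizuno [5]. Zhang [13] and Mizuno [6] obtained polynomial bounds, and Wright [12, Chapter 6] gives the standard proof of the $O(n^2|\log\epsilon|)$ bound. Monteiro and O'Neal [9] extended that bound to iterative solution of the normal equations. Al-Jeiroudi and Gondzio [1] did so for the augmented system, and Chowdhury et al. [3] for randomized preconditioners. Smaller powers of $n$ are known for other algorithms, such as the exact $O(n)$ methods of Mizuno [6] and Roos [10] and the inexact arc-search method of Iida and Yamashita [4].

The standard proof has four stages. It bounds a weighted norm of $(x,s)$. It then bounds $\|D^{-1}\Delta x\|$ and $\|D\Delta s\|$, where $D=X^{1/2}S^{-1/2}$, using a shifted direction, an orthogonal decomposition and estimates of the scaled shifts. From these it bounds the products $\Delta x_i\Delta s_i$. Finally it solves three quadratic inequalities for the step length. The second stage is the main technical step. It is still present in [4], and the inexact potential reduction method of Schork and Gondzio [11] imports such an estimate from [7].

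In this paper we prove the main result of [1], its Theorems 4.6 and 4.7, without these norm estimates. For a starting point $z^0$ with gap $\mu_0$, define

$$
g(z)=x^Ts^*+s^Tx^*,\qquad \kappa=\max\{\,n/\gamma,\ g(z^0)/\mu_0\,\}, \tag{3}
$$

where $\gamma\in(0,1)$ is the centrality parameter of the neighbourhood. The main observation is that a large product $|\Delta x_i\Delta s_i|$, which is the only possible cause of a short step, pushes $g(z+\Delta z)$ down. Since $g$ is linear and is nonnegative at the iterates, this limits both how short a step can be and how often short steps can occur. A single convex combination replaces the three quadratic inequalities.

Under the assumptions of [1], restated in Section 3.1, and for fixed parameters, we obtain step lengths $\Omega(\kappa^{-2})$ and a bound of $O(\kappa\log(2\mu_0/\epsilon))$ iterations. We have $\kappa=O(n)$ under the convention on constants used in [1], and also whenever $(x^0,s^0)\ge(x^*,s^*)$. In these cases $n^2$ is replaced by $n$ in the iteration bound. We are not aware of an earlier proof of this improvement for this algorithm, even with exact directions.

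Several ingredients are classical. The estimate of the positive products in Lemma 3.1 comes from the analysis of feasible methods; see Mizuno, Todd and Ye [8] and [12, Lemma 5.3]. The identity in Lemma 3.2 is the one behind [12, Lemma 6.3]. There the term $g(z^k)$ is discarded, whereas here it is the term we keep. Lemma 3.3 condenses [1, Theorems 4.4 and 4.5]. All three lemmas are proved in full.

Section 2 records what is needed about the inexact direction. Section 3 contains the algorithm and the proofs, and Section 4 concludes.

## 2 The residual of the inexact Newton method

In [1], following [2], the preconditioned conjugate gradient (PCG) method is applied to the augmented system so that only the first block has a residual:

$$
-X^{-1}S\Delta x+A^T\Delta y=c-A^Ty-\sigma\mu X^{-1}e+r_1,\qquad A\Delta x=b-Ax.
$$

If $\Delta s$ is computed from the second row of (2), then the third row holds with $r=-Xr_1$. The PCG stopping rule of [1] is exactly $\|r\|_\infty\le\eta\mu$. Like Theorems 4.6 and 4.7 of [1], our results concern the outer iterations. They hold for any direction satisfying (2), however it is computed.

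Put $\tau=\sigma\mu e+r$. Then (2) reads

$$
\xi(z+\Delta z)=0,\qquad s_i\Delta x_i+x_i\Delta s_i=\tau_i-x_is_i,\qquad |\tau_i-\sigma\mu|\le\eta\mu. \tag{4}
$$

Hence the point $z(\alpha)=z+\alpha\Delta z$, whose gap we denote by $\mu(\alpha)$, satisfies

$$
\xi(z(\alpha))=(1-\alpha)\xi(z),\qquad
x_i(\alpha)s_i(\alpha)=(1-\alpha)x_is_i+\alpha(\tau_i+\alpha\Delta x_i\Delta s_i). \tag{5}
$$

## 3 Convergence of the IIPF Algorithm

We first state the algorithm. Lemmas 3.1 and 3.2 bound $g$, and Lemma 3.3 supplies an acceptable step. Theorem 3.4 gives linear convergence and Theorem 3.5 the complexity bound.

**Definition.** For $\gamma\in(0,1)$ and $\beta\ge1$, the wide neighbourhood of the central path is

$$
\mathcal N_{-\infty}(\gamma,\beta)=\{z:\ (x,s)>0,\ \ x_is_i\ge\gamma\mu\ \text{ for all } i,\ \ \mu_0\|\xi(z)\|\le\beta\mu\|\xi(z^0)\|\}. \tag{6}
$$

### 3.1 The IIPF Algorithm

1. Fix $\gamma\in(0,1)$, $\beta\ge1$, $\delta>0$ and a starting point $z^0\in\mathcal N_{-\infty}(\gamma,\beta)$.

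2. For $k=0,1,2,\dots$

   - Select $\sigma_k$ and $\eta_k\ge0$ with
   $$
   \eta_k+\delta\le\frac{1-\gamma}{1+\gamma}\,\sigma_k,\qquad \sigma_k+\eta_k+\delta\le0.99, \tag{7}
   $$
   and find a direction $\Delta z^k$ satisfying (2) at $z^k$.

   - Call $\alpha\in[0,1]$ *acceptable* if
   $$
   z^k(\alpha)\in\mathcal N_{-\infty}(\gamma,\beta)\qquad\text{and}\qquad\mu_k(\alpha)\le(1-0.01\alpha)\mu_k. \tag{8}
   $$

   - Let $\alpha_k$ be the largest acceptable value, and put $z^{k+1}=z^k(\alpha_k)$.

The forcing conditions of [1, Theorem 4.5] give (7) with $\delta=\min\{\varepsilon_2,\varepsilon_3\}$. We omit the stopping test $\mu_k<\epsilon$ in order to discuss the whole sequence.

If the supremum of the acceptable values is not attained, only strict positivity can fail at the limiting point. The other inequalities in (6) then force $\mu=0$ and $\xi=0$, so the algorithm ends there with an exact solution. The statements below refer to the iterates that are generated.

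### 3.2 Bounds on the iterates and the step

Write

$$
g_k=g(z^k),\qquad M_k=\max_i|\Delta x_i^k\Delta s_i^k|/\mu_k .
$$

We drop the index $k$ when discussing a single iteration. Note that $g_k\ge0$ and $\delta<1<\kappa$, and that (4) and (7) give $0<\tau_i<\mu$.

If $\xi(z)=0$, then $x-x^*$ lies in the null space of $A$ and $s-s^*$ in the range of $A^T$, so $(x-x^*)^T(s-s^*)=0$. By (1), this means that, whatever the signs of $x$ and $s$,

$$
\xi(z)=0\quad\Longrightarrow\quad g(z)=x^Ts. \tag{9}
$$

**Lemma 3.1.** *Every iteration satisfies $g(z^k+\Delta z^k)\le(\kappa-M_k)\mu_k$. Consequently,*

$$
g_{k+1}\le(1-\alpha_k)g_k+\alpha_k(\kappa-M_k)\mu_k. \tag{10}
$$

*Proof.* Let $w_i=x_is_i$ and $d_i=\Delta x_i\Delta s_i$. The numbers $s_i\Delta x_i$ and $x_i\Delta s_i$ have product $w_id_i$ and sum $\tau_i-w_i$, so $4w_id_i\le(\tau_i-w_i)^2$. Hence $d_i+|d_i|\le(\tau_i-w_i)^2/(2w_i)$.

By (9) and (5) with $\alpha=1$, we have $g(z+\Delta z)=\sum_i(\tau_i+d_i)$. Using $0<\tau_i<\mu$ and $w_i\ge\gamma\mu$, we obtain

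$$
g(z+\Delta z)+M\mu\le\sum_i(\tau_i+d_i+|d_i|)\le\frac12\sum_i\Big(\frac{\tau_i^2}{w_i}+w_i\Big)\le\frac{n\mu}{\gamma}\le\kappa\mu .
$$

Inequality (10) follows because $g$ is linear. □

**Lemma 3.2.** *Every iterate satisfies $g_k\le3\beta\kappa\mu_k$.*

*Proof.* By (5), $\xi(z^k)=\nu\,\xi(z^0)$ for some $\nu\in[0,1]$, where we take $\nu=0$ if $\xi(z^0)=0$. By (6), $\nu\mu_0\le\beta\mu_k$. If $\nu<1$, then $\xi$ vanishes at $(z^k-\nu z^0)/(1-\nu)$, and (9) gives

$$
(1-\nu)(g_k-\nu g_0)=(x^k-\nu x^0)^T(s^k-\nu s^0)\le n\mu_k+\nu^2n\mu_0 .
$$

Both $g_0$ and $n\mu_0$ are at most $\kappa\mu_0$, so $(1-\nu)g_k\le n\mu_k+\nu\kappa\mu_0$. This last inequality also holds, trivially, if $\nu=1$.

Since the gaps do not increase, (10) shows by induction that $g_k\le\kappa\mu_0$. Therefore

$$
g_k=(1-\nu)g_k+\nu g_k\le n\mu_k+2\nu\kappa\mu_0\le3\beta\kappa\mu_k. \qquad\square
$$

**Lemma 3.3.** *Every $\alpha\in[0,1]$ with $\alpha M_k\le\delta$ is acceptable. In particular,*

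$$
\alpha_k\ge\frac{\delta}{\kappa+M_k}. \tag{11}
$$

*Proof.* Let $h=\sigma+\eta+\delta$. Condition (7) says that $\gamma h\le\sigma-\eta-\delta$ and $h\le0.99$. So the numbers $u_i=\tau_i+\alpha\Delta x_i\Delta s_i$, and their mean $\bar u$, lie in $[\gamma h\mu,\,h\mu]$. In particular $u_i\ge\gamma\bar u>0$. By (5),

$$
x_i(\alpha)s_i(\alpha)=(1-\alpha)x_is_i+\alpha u_i,\qquad \mu(\alpha)=(1-\alpha)\mu+\alpha\bar u .
$$

It follows that

$$
x_i(\alpha)s_i(\alpha)\ge\gamma\mu(\alpha)>0,\qquad (1-\alpha)\mu\le\mu(\alpha)\le(1-0.01\alpha)\mu .
$$

The infeasibility is multiplied by $1-\alpha$, so the lower bound on $\mu(\alpha)$ preserves the last condition in (6). The products $x_i(\alpha)s_i(\alpha)$ are also positive for all smaller steps, so $(x(\alpha),s(\alpha))>0$ by continuity. □

### 3.3 Convergence and complexity

**Theorem 3.4.** *Suppose that a solution $z^*$ exists, that $z^0\in\mathcal N_{-\infty}(\gamma,\beta)$, and that (2) and (7) hold at every iteration. Let $\kappa$ be given by (3). Then every step of the IIPF Algorithm satisfies*

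$$
\alpha_k\ge\bar\alpha:=\frac{\gamma\delta}{12\beta^2\kappa^2},
$$

*and*

$$
\mu_{k+1}\le(1-0.01\bar\alpha)\mu_k,\qquad \|\xi(z^k)\|\le(1-\bar\alpha)^k\|\xi(z^0)\| .
$$

*Thus the gaps tend to zero Q-linearly and the infeasibilities R-linearly.*

*Proof.* Let $\lambda=\sqrt{M/\gamma}$. For each $i$, the numbers $p=\Delta x_i/x_i$ and $q=\Delta s_i/s_i$ satisfy $p+q>-1$ by (4), and $|pq|\le\lambda^2$ by (6). If one of them were below $-1-\lambda$, the other would exceed $\lambda$, giving $|pq|>\lambda^2$. Hence

$$
(x+\Delta x,\ s+\Delta s)\ge-\lambda(x,s).
$$

The coefficients of $g$ are nonnegative, so $g(z+\Delta z)\ge-\lambda g(z)$. Lemmas 3.1 and 3.2 now give

$$
M\le\kappa+3\beta\kappa\sqrt{M/\gamma}\le\kappa+\frac M2+\frac{9\beta^2\kappa^2}{2\gamma}.
$$

Thus $\kappa+M\le3\kappa+9\beta^2\kappa^2/\gamma\le12\beta^2\kappa^2/\gamma$, and (11) gives $\alpha_k\ge\bar\alpha$. The two rates follow from (8) and (5). □

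Theorem 3.4 already gives an iteration bound of order $\kappa^2\log(\mu_0/\epsilon)$, which recovers the bound of [1] (see Remark 3.6). The three lemmas also give a better bound directly.

**Theorem 3.5.** *Under the assumptions of Theorem 3.4, let $0<\epsilon\le\mu_0$. Then $\mu_k<\epsilon$ for all*

$$
k\ge K:=\Big\lceil\frac{203\,\beta\kappa}{\delta}\,\log\frac{2\mu_0}{\epsilon}\Big\rceil .
$$

*If also $(x^0,s^0)\ge(x^*,s^*)$, then $\kappa=n/\gamma$, so $K=O(n\log(2\mu_0/\epsilon))$ with a constant depending only on $\beta$, $\gamma$ and $\delta$.*

*Proof.* Let $V_k=g_k+200\kappa\mu_k$. From (10) with (11), and from (8), respectively,

$$
g_{k+1}\le g_k+2\kappa\alpha_k\mu_k-\delta\mu_k,\qquad
200\kappa\mu_{k+1}\le200\kappa\mu_k-2\kappa\alpha_k\mu_k .
$$

We add these inequalities and use $V_k\le203\beta\kappa\mu_k$, which follows from Lemma 3.2:

$$
V_{k+1}\le V_k-\delta\mu_k\le\Big(1-\frac{\delta}{203\beta\kappa}\Big)V_k .
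$$

Since $200\kappa\mu_k\le V_k$ and $V_0\le201\kappa\mu_0$, we get $\mu_k<2\mu_0\exp(-\delta k/(203\beta\kappa))$. This proves the first claim.

If $(x^0,s^0)\ge(x^*,s^*)$, then $x_i^0s_i^*+s_i^0x_i^*\le x_i^0s_i^0$, because one of $x_i^*$ and $s_i^*$ is zero. Hence $g_0\le n\mu_0$ and $\kappa=n/\gamma$. □

The proof is now complete. The following two remarks explain the role of $\kappa$.

**Remark 3.6 (comparison with [1]).** For a general starting point in the neighbourhood, the proof of [1, Theorem 4.7] gives $O(C_3\log(\mu_0/\epsilon))$ iterations, where $C_3$ depends on $z^0$ and $z^*$. It then takes $C_3=O(n^2)$ and suppresses $\mu_0$. With $\zeta$ the smallest component of $(x^0,s^0)$, the definitions in [1] give

$$
\sqrt{C_3}\ \ge\ \frac{2}{\sqrt\gamma}\cdot\frac{\max\{\|x^0-x^*\|,\|s^0-s^*\|\}}{\zeta}\cdot
\Big(n+\frac{\|(x^0,s^0)\|_\infty\|(x^*,s^*)\|_1}{\mu_0}\Big).
$$

The middle factor is at least $1$, because $x_1^*s_1^*=0$. The last factor is at least $n+g_0/\mu_0\ge\gamma\kappa$. So $\kappa^2\le C_3/(4\gamma)$ for every admissible starting point. Theorems 3.4 and 3.5 therefore contain Theorems 4.6 and 4.7 of [1], and $C_3=O(n^2)$ implies $\kappa=O(n)$.

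**Remark 3.7 (the starting point must enter the bound).** Take $m=n=1$, $A=1$, $b\ge4$, $c=0$, $\beta=1$ and $z^0=(1,-1,1)$. Then $\mu_0=1$ and $g_0=b$.

Suppose that at some iterate the last inequality in (6) is tight and $p=\Delta x/x=b/x-1\ge1$. Both conditions hold at $z^0$. With $\theta=\tau/\mu\in(0,1)$, equation (5) gives

$$
\mu(\alpha)/\mu=1-\alpha+\alpha\big(\theta-\alpha p(p+1-\theta)\big).
$$

The largest acceptable step is therefore $\alpha=\theta/(p(p+1-\theta))<p^{-2}$. It multiplies $\mu$ by $1-\alpha$ and keeps the inequality tight. It changes $b/x$ from $p+1$ to $(p+1)/(1+\alpha p)\ge p$, so $p$ falls by at most $1$.

The first $\lfloor b/2\rfloor$ steps thus have length at most $4/b^2$, and after them $\mu\ge1-2/b\ge1/2$. Halving the gap can therefore require a number of iterations proportional to $g_0/\mu_0$.

## 4 Conclusions

For a solvable linear program, a starting point in the wide neighbourhood and the forcing conditions of Al-Jeiroudi and Gondzio, the convergence of the IIPF algorithm follows from scalar inequalities for the function $x^Ts^*+s^Tx^*$. The algorithm never evaluates this function; it is used only in the proof.

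The same inequalities show that very short steps cannot occur often. For fixed parameters and a starting point which dominates a solution, this lowers the factor $n^2$ in the iteration bound to $n$. Since $\eta_k=0$ is allowed, the result also covers the exact infeasible path-following method.
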